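# Efficient Equilibria of Uniform-Price Clock Auctions with a Low Opening Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ascending clock auction for identical items in which total demand is disclosed after each round and all winners pay the same unit price. Valuations are private, independent and concave. We assume that every player is sure to receive an item in an efficient allocation, that there is enough excess demand at the start, and that the opening price lies below an explicit threshold. We show that the auction then has perfect Bayesian equilibria whose welfare loss tends to zero with the price increment. For finite priors and small increments, the loss is exactly zero. Off the equilibrium path, beliefs use a valuation outside the support of the prior. For finite priors, this can be avoided if individual demands are disclosed and players are absent with small probability: under a stricter threshold, we obtain a sequential equilibrium that is efficient whenever all players are present. In a two-player example, our threshold has the right order for equilibria without overbidding, and efficiency is impossible when demand is not disclosed.

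## 1. Introduction

### 1.1. Context

In the clock auction used for the French 5G spectrum, a unit price rises until demand no longer exceeds supply, and every winner pays that price. A bidder who wants several blocks may therefore give some up in order to pay less for the others. Ausubel, Cramton, Pycia, Rostek and Weretka [2] proved that this *demand reduction* makes sealed-bid uniform-price auctions generically inefficient. The standard remedy, Ausubel's clinching auction [1], restores efficiency by charging different unit prices to different winners.

The equilibria of the open auction are best understood under complete information. Ausubel and Schwartz [3] and Riedel and Wolfstetter [12] showed that it can end at once at the opening price. In [12] the allocation is efficient, provided that efficiency gives each bidder at least one item and the increment is small. With private values, Brusco and Lopomo [4] and Engelbrecht-Wiggans and Kahn [8] constructed low-price equilibria of simultaneous ascending auctions, which generally sacrifice efficiency.

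Zeroual, Akian, Bechler, Chardy and Gaubert [14] modeled the French auction and computed the best response, called the Bellman strategy, to opponents who use Milgrom's *Straightforward Bidding* (SB) [11]. Their companion paper [15] treats several categories of items under perfect information. The paper [14] ends by asking whether the auction has an equilibrium and whether the Bellman strategy is one. We ask whether an equilibrium can allocate the items efficiently when valuations are private.

### 1.2. Contribution

Our main result (Theorem 1) answers this question positively, in the limit of small increments, under three assumptions:

- each player is sure to win something in an efficient allocation;
- each player values some surplus items above the opening price;
- the opening price is low enough, in a sense that also requires sufficient excess demand.

The priors must be independent across players. They may be asymmetric and multidimensional, and no Markov property is needed. We know of no earlier efficient equilibrium of this auction for such priors. The result has no sealed-bid counterpart: we give priors that satisfy the assumptions but for which every equilibrium stays bounded away from efficiency when demand is hidden (Proposition 8).

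In the equilibrium, the players take turns to announce their valuations through the timing of a one-item reduction. They then let the clock run up to a price that depends on all the announcements. The main step (Lemma 3) shows that this *single* price can give all $n$ players the incentives of a Vickrey auction, in expectation, while staying in a controlled range.

Several ingredients are classical. Expected-externality payments are due to Groves [9] and d'Aspremont and Gérard-Varet [7], and their use with sequential announcements to Crémer and Riordan [6]. These works have a separate transfer for each player. Signaling through bids, backed by a return to competitive bidding, appears in [4, 5]. Optimistic off-path beliefs come from bargaining theory [13].

Section 2 presents the auction and the main theorem. Section 3 solves an auxiliary announcement game, and Section 4 turns its solution into a bidding strategy. Section 5 shows that the threats are credible. Section 6 treats the uniform model of [14] and gives two impossibility results.

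## 2. The clock auction

### 2.1. Auction mechanism

We follow [14], without budget constraints. There are $n\ge2$ players and $m$ identical items. In round $t=0,1,\dots$ the price is $p_t=p_{\rm init}+t\Delta P$, where $p_{\rm init}\ge0$. The players simultaneously bid quantities in $\{0,\dots,m\}$, and a player's bid may never increase. If the total is at most $m$, the auction stops and each player buys her bid at unit price $p_t$. Otherwise the total is disclosed and the next round begins.

Player $i$ has a private valuation
$$v_i(k)=\sum_{j=1}^k z^i_j,\qquad Z\ge z^i_1\ge\dots\ge z^i_m\ge0 .$$
We call the $z^i_j$ her *slopes*. Her utility for $k$ items at price $p$ is $v_i(k)-kp$. The valuations are independent, and $v_i$ has a commonly known law on a set $V_i$. We ignore null sets of valuations.

To keep the horizon finite, nothing is sold if excess demand remains at the first price $p_t\ge Z$. An allocation is *efficient* if it maximizes the welfare $\sum_i v_i(x_i)$. The *loss* of a strategy profile is the expected difference between the maximal and the realized welfare.

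### 2.2. Straightforward bidding and equilibria

The SB demand of player $i$ is $\delta_i(p)=\#\{j:z^i_j>p\}$. A strategy is *prudent* if a player who follows it never bids more than $\delta_i(p)$, whatever her opponents do.

A *perfect Bayesian equilibrium* consists of strategies together with a belief, at each history of each player, about her opponents' valuations and past bids. Strategies must be optimal from every history. Beliefs must be updated by Bayes' rule from one round to the next whenever the observation had positive probability. After an observation of probability zero, we allow beliefs on the zero valuation $v\equiv0$, although it is not in $V_i$. Section 5.2 dispenses with this allowance in a variant of the model.

**Remark.** The Bellman strategies of [14] need not form an equilibrium. Take $m=3$, $p_{\rm init}=0$, $\Delta P=1$, and two players with slopes $(10,5,1)$. Against SB, the best outcome is one item at price $1$, so the smallest optimal bid is $1$ from the start. If both players bid $1$, each earns $10$, whereas bidding $2$ earns $15$.

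### 2.3. Main theorem

**Assumption 1 (Sure items).** There are integers $\ell_i\ge1$ with $d:=m-\sum_i\ell_i\ge1$ such that, for every profile in $\prod_iV_i$, some efficient allocation belongs to
$$X=\Big\{x\in\mathbb N^n:\ \sum_i x_i=m,\ x_i\ge\ell_i\text{ for all }i\Big\}.$$

Thus $d$ items are contested, and $\ell_i\le x_i\le\ell_i+d$ on $X$.

**Assumption 2 (Contested slopes).** There are prices $p_{\rm init}<p^-\le p^+$ and integers $\kappa_i\in[\ell_i+d+1,\,m]$ such that every $v_i\in V_i$ satisfies $z^i_{\ell_i+1}\le p^+$ and $z^i_{\kappa_i}\ge p^-$.

We set
$$w=p^+-p^-,\qquad \Gamma=p^--p_{\rm init},\qquad \rho_i=1+\frac d{\ell_i},\qquad R=\prod_i\rho_i,$$
$$s_i=\max_{j\ne i}\,(\ell_i+\ell_j+d+1-\kappa_j)_+,\qquad g=\max_i\frac{\max\{dw,\ s_i\Gamma\}}{\ell_i}.$$
The number $s_i\le \ell_i$ will bound the quantity that player $i$ can obtain cheaply by deviating early. The number $g$ is a discount below $p^-$ that suffices to deter deviations.

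**Assumption 3 (Low opening price).** $\;p^+-p_{\rm init}>R^2\big(g+(2R-1)w\big)$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. For every $\varepsilon>0$ and every sufficiently small $\Delta P$, the auction has a perfect Bayesian equilibrium in pure prudent strategies with loss at most $\varepsilon$. If the sets $V_i$ are finite, then for every sufficiently small $\Delta P$ it has such an equilibrium whose allocation is efficient with probability one.*

With at least three players, the assumptions take a simple form.

**Corollary 2.** *Let $n\ge3$ and suppose Assumption 1 holds. Suppose that all slopes $z^i_j$ with $j>\ell_i$ lie in $[p^-,p^+]$. Then the conclusions of Theorem 1 hold whenever*
$$p^+-p_{\rm init}>R^2(3R-2)\,(p^+-p^-).$$
*In particular, for $n\ge 3$ they hold for any bounded independent priors satisfying Assumption 1, once a large enough common constant is added to all slopes.*

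*Proof.* The inequality implies $p_{\rm init}<p^-$. Take $\kappa_i=m$. Since $n\ge3$, we have $s_i=0$, so $g\le(R-1)w$ and Assumption 3 follows. Adding a constant to all slopes raises $p^+$ and leaves $w$, $R$ and Assumption 1 unchanged. ∎

Assumptions 1 and 2 are in force throughout Sections 3–5.

## 3. Announcement model

**Definition.** An *announcement game* is given by finite sets $A_i\subset V_i$ and, for each $\theta\in\prod_iA_i$, an allocation $x(\theta)\in X$ and a price $P(\theta)$. Players $1,\dots,n$ publicly announce $a_1,\dots,a_n$, in this order. With $\theta=(a_1,\dots,a_n)$, player $i$ earns $v_i(x_i(\theta))-x_i(\theta)P(\theta)$.

A sequence $h=(a_1,\dots,a_i)$ is a *node* of depth $i$. Its children are written $ha$, and the nodes of depth $n$ are *leaves*.

Since values are private and independent, the game is solved by backward induction. At each node, the player to move maximizes her expected utility given the rules of the later players, breaking ties in a fixed order. We call these rules the *solution*.

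Any rules induce transition probabilities $q(a\mid h)$. We write $\mathbb E_h$ for the resulting expectation over the leaves below $h$. It is defined even if $h$ itself has probability zero.

**Lemma 3.** *Fix $q$, $x$, and numbers $W,\mu_0>0$. Attach a number $r(ha)$ to every node other than the root, with $|r(ha)-r(ha')|\le dW$ for siblings. Then there is a function $\mu$ on the leaves such that*
$$\mu_0\le\mu\le R^2\big(\mu_0+2(R-1)W\big) \tag{1}$$
*and, for every $i$ and every node $h$ of depth $i-1$,*
$$\mathbb E_{ha}[\mu x_i]-r(ha)\quad\text{does not depend on }a. \tag{2}$$

*Proof.* Let $R_i=\prod_{j>i}\rho_j$. For each node $h$ of depth $i$, we construct functions $H_h$ and $M_h$ on the leaves below $h$ with three properties:

- (a) for every real $\lambda$, the function $\lambda H_h+M_h$ satisfies (2) at all internal nodes of the subtree rooted at $h$;
- (b) $\mathbb E_hH_h=1$ and $\mathbb E_hM_h=0$;
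- (c) $R_i^{-1}\le H_h\le R_i$, $\;\mathbb E_h|M_h|\le(R_i-1)W$, and $|M_h|\le R_i(R_i-1)WH_h$.

At a leaf, take $H=1$ and $M=0$. Now let $h$ have depth $i-1$, and suppose its children have been treated. Put
$$y_a=\mathbb E_{ha}[H_{ha}x_i]\in[\ell_i,\ell_i+d],\qquad e_a=r(ha)-\mathbb E_{ha}[M_{ha}x_i].$$
Since $M_{ha}$ has mean zero,
$$|\mathbb E_{ha}[M_{ha}x_i]|=|\mathbb E_{ha}[M_{ha}(x_i-\ell_i-d/2)]|\le\tfrac d2(R_i-1)W .$$
Hence $|e_a-e_{a'}|\le dR_iW$. Define
$$y=\Big(\sum_a\frac{q(a\mid h)}{y_a}\Big)^{-1},\qquad e=y\sum_a\frac{q(a\mid h)\,e_a}{y_a},\qquad t_a=\frac y{y_a},\qquad\alpha_a=\frac{e_a-e}{y_a}.$$
Here $y$ is a harmonic mean of the $y_a$, and $e$ is a convex combination of the $e_a$. Therefore
$$\rho_i^{-1}\le t_a\le\rho_i,\qquad|\alpha_a|\le(\rho_i-1)R_iW .$$
Moreover, $\sum_aq(a\mid h)t_a=1$ and $\sum_aq(a\mid h)\alpha_a=0$.

On the leaves below $ha$, set
$$H_h=t_aH_{ha},\qquad M_h=M_{ha}+\alpha_aH_{ha}.$$
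Property (b) follows at once. Below $ha$ we have $\lambda H_h+M_h=(\lambda t_a+\alpha_a)H_{ha}+M_{ha}$, so (2) holds in that subtree. At $h$ itself,
$$\mathbb E_{ha}[(\lambda H_h+M_h)x_i]-r(ha)=(\lambda t_a+\alpha_a)y_a-e_a=\lambda y-e,$$
which proves (a).

In (c), the bounds on $H_h$ are immediate. Next,
$$\mathbb E_h|M_h|\le(R_i-1)W+(\rho_i-1)R_iW=(R_{i-1}-1)W .$$
Finally, $(R_i-1)+(\rho_i-1)\le R_{i-1}-1$ and $H_{ha}\le\rho_iH_h$, so
$$|M_h|\le R_iW\big[(R_i-1)+(\rho_i-1)\big]H_{ha}\le R_{i-1}(R_{i-1}-1)WH_h .$$

At the root, take $\mu=\lambda H+M$ with $\lambda=R\mu_0+R(R-1)W$. Then (c) gives (1). ∎

We use the lemma to make each player maximize expected welfare. The result must also survive a small change of prices, because the clock only visits a grid.

**Proposition 4.** *Let $\varepsilon,\mu_0>0$ and $W>w$. There is an announcement game $(A,x,P)$ such that $\mu=p^+-P$ satisfies (1) and, for every $P'$ sufficiently close to $P$, the solution of $(A,x,P')$ has loss at most $\varepsilon$.*

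*Proof.* Let $\gamma=\min\{W-w,\ \varepsilon/(6n)\}$. Let $A_i\subset V_i$ be a finite $\gamma$-net for the supremum norm, and let $x(\theta)$ maximize $\sum_ja_j(x_j)$ over $X$.

*Rules.* We first define announcement rules backwards, without reference to prices. Let $h$ have depth $i-1$, and suppose the rules of the later players are defined. Write $\tilde v_j=a_j$ for $j<i$ and $\tilde v_j=v_j$ for $j>i$. Put
$$U(v;h,a)=\mathbb E\Big[v(x_i)+\sum_{j\ne i}\tilde v_j(x_j)\Big],$$
where the expectation is over $v_{i+1},\dots,v_n$, and $x$ is the allocation at the leaf that their rules reach from $ha$.

Choose bonuses $b(ha)\in[0,\gamma]$ such that $U(v_i;h,a)+b(ha)$ almost surely has a unique maximizer $a$. Lebesgue-almost every choice works, because each variable $U(v_i;h,a)-U(v_i;h,a')$ has at most countably many atoms. The rule of player $i$ at $h$ is to announce this maximizer.

*Welfare.* Write $\mathrm{OPT}(\cdot)$ for the maximal welfare over $X$ of a profile. For $h$ of depth $i$, let
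$$F(h)=\mathbb E\Big[\sum_{j\le i}a_j(x_j)+\sum_{j>i}v_j(x_j)\Big]$$
when the rules are followed from $h$. We claim that
$$F(h)\ge\mathbb E\,\mathrm{OPT}(h,v_{i+1},\dots,v_n)-3(n-i)\gamma .$$
This holds at the leaves. Let $h$ have depth $i-1$, and let $\hat a\in A_i$ be within $\gamma$ of $v_i$. The announcement $a$ chosen by player $i$ satisfies
$$U(v_i;h,a)\ge U(v_i;h,\hat a)-\gamma\ge F(h\hat a)-2\gamma .$$
Replacing $\hat a$ by $v_i$ changes $\mathrm{OPT}$ by at most $\gamma$, so averaging over $v_i$ proves the claim. By Assumption 1, the rules have loss at most $3n\gamma\le\varepsilon/2$.

*Prices.* With the same expectation as in $U$, set
$$r(ha)=b(ha)+\mathbb E\sum_{j\ne i}\big[\tilde v_j(x_j)-\tilde v_j(\ell_j)-p^+(x_j-\ell_j)\big].$$
The sum involves at most $d$ slopes, all in $[p^-,p^+]$. Hence $r(ha)\in[-dw,\gamma]$, an interval of length at most $dW$. Apply Lemma 3 to the transition probabilities of the rules, and put $P=p^+-\mu$.

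Suppose the later players follow the rules. By (2), the expected utility of announcing $a$ at $h$ is
$$\mathbb E_{ha}[v_i(x_i)-p^+x_i]+r(ha)+c(h)=U(v_i;h,a)+b(ha)+c'(h),$$
where $c(h)$ and $c'(h)$ do not depend on $a$. The equality uses $\sum_jx_j=m$ and the fact that $\mathbb E\,\tilde v_j(\ell_j)$ does not depend on $a$. By backward induction, the solution of $(A,x,P)$ coincides almost surely with the rules, and optimal announcements are almost surely unique.

*Stability.* Let $P'\to P$. If the transition probabilities below the children of a node converge, so do the expected utilities at that node. By uniqueness, almost every valuation then eventually makes the same announcement as under $P$. Hence the transition probabilities at that node converge too. By induction and dominated convergence, the loss under $P'$ tends to the loss under $P$. ∎

## 4. Equilibrium strategy

Suppose Assumption 3 holds, and fix $\varepsilon>0$. Choose $W>w$ and $\mu_0>w+g$ such that
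$$R^2\big(\mu_0+2(R-1)W\big)<p^+-p_{\rm init}.$$
Proposition 4 gives an announcement game with prices in the open interval $(p_{\rm init},\,p^--g)$.

Let $N=\max_i|A_i|$. Round the prices up to the grid, and call them $P$ again. For every small enough $\Delta P$, the solution of the rounded game has loss at most $\varepsilon$, and
$$P(\theta)=p_{T(\theta)},\qquad T(\theta)>nN,\qquad P(\theta)+\Delta P<p^--g. \tag{3}$$

A node is *reachable* if it has positive probability under this solution. We discard the null set of valuations that make, at some node, an announcement of probability zero.

The *slot* of player $i$ consists of rounds $(i-1)N+1,\dots,iN$. Assign distinct rounds $\tau_i(a)$ of this slot to the elements $a\in A_i$.

**Definition.** The *script* of a reachable leaf $\theta=(a_1,\dots,a_n)$ is the play in which each player $i$ bids
$$\begin{cases}\kappa_i&\text{if }t<\tau_i(a_i),\\ \kappa_i-1&\text{if }\tau_i(a_i)\le t<T(\theta),\\ x_i(\theta)&\text{if }t=T(\theta).\end{cases}$$
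A player is *on script* if her own past bids and the past totals agree with some script.

Since $\sum_i(\kappa_i-1)\ge m+(n-1)d>m$, a script ends exactly in round $T(\theta)$. The totals of an initial segment of a script determine that segment, and hence the announcements made so far.

**Definition.** The *signaling strategy* is as follows.

- On script, the player makes the announcement prescribed by the solution, and otherwise bids as the script requires.
- Off script, she bids the minimum of her previous bid and $\delta_i(p)$.

This strategy is prudent, because $\delta_i(p)\ge\kappa_i$ for $p<p^-$. If everybody uses it, the outcome is that of the announcement game.

Two features of the auction complicate enforcement. A player cannot raise her bid in order to punish. Also, since only totals are disclosed, a player can forge an opponent's announcement by reducing her own bid during that opponent's slot.

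**Proposition 5.** *The signaling strategies form a Bayes–Nash equilibrium.*

*Proof.* Fix a player $i$, her valuation, and a pure deviation $\sigma$. We associate with $\sigma$ a rule in the announcement game. Let $h$ be a reachable node of depth $i-1$. If, when her predecessors announce $h$, the bids of $\sigma$ through round $iN$ are those of a script through $ha$, the rule announces $a$. Otherwise it announces an arbitrary $a$ with $ha$ reachable.

Fix the opponents' valuations, and let $\theta$ be the leaf reached with this rule. It suffices to show that $\sigma$ earns at most
$$u:=v_i(x_i(\theta))-x_i(\theta)P(\theta),$$
because no rule does better than the solution in expectation.

Let $\varphi(k)=v_i(k)-kp^-$. This function is non-negative and non-decreasing on $\{0,\dots,\kappa_i\}$. By (3),
$$u>\varphi(\ell_i)+\ell_ig\ge\varphi(\ell_i)+\max\{dw,\ s_i\Gamma\}. \tag{4}$$
In particular, $u$ exceeds the utility of an auction in which nothing is sold. Suppose then that $\sigma$ wins $k$ items at price $p$.

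*Case 1: $p\ge p^-$.* Every opponent $j$ always bids at least $\min\{\ell_j,\delta_j(p)\}$. If $k>\ell_i+d$, some opponent $j$ bids less than $\ell_j$, so $p\ge z^j_{\ell_j}$. Taking an efficient allocation $x^*\in X$, we get
$$p\ge z^j_{\ell_j}\ge z^j_{x^*_j}\ge z^i_{x^*_i+1}\ge z^i_{\ell_i+d+1}.$$
Items beyond the first $\ell_i+d$ thus add no utility. Whatever $k$ is, $\sigma$ earns at most
$$\varphi(\ell_i+d)\le\varphi(\ell_i)+dw<u.$$

*Case 2: $p<p^-$, and the play agrees with some script in all rounds before the last round of that script.* This script is that of $\theta$. The opponents bid $x_j(\theta)$ in round $T(\theta)$, and keep these bids at all later prices below $p^-$. Hence $k\le x_i(\theta)$ and $p\ge P(\theta)$, so $\sigma$ earns at most $u$.

*Case 3: $p<p^-$, and Case 2 does not apply.* Let $t$ be the first round in which the play ceases to be an initial segment of a script. It is not the last round of a script extending the earlier play. The opponents bid in round $t$ as in one of these scripts, so each opponent $j$ bids at least $\kappa_j-1$.

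We claim that at least one opponent is off script after round $t$.

- Suppose $t$ lies in the slot of an opponent $j$. Every script requires all players other than $j$ to repeat their bids. Player $i$ is the only one who does not, and $j$ detects this by subtracting her own bid from the total.
- Otherwise, all scripts extending the earlier play prescribe the same bids to the opponents of $i$. The total is then incompatible with every script.

Let $j$ be an opponent who is off script. She bids at least $\kappa_j-1$ as long as the price is below $p^-$. From round $t$ on, at such prices, the opponents together bid at least
$$\kappa_j-1+\sum_{l\ne i,j}\ell_l\ \ge\ m-s_i. \tag{5}$$
Hence $k\le s_i\le\ell_i$, and $\sigma$ earns
$$\varphi(k)+k(p^--p)\le\varphi(\ell_i)+s_i\Gamma<u. \qquad ∎$$

## 5. Guarantees off the equilibrium path

### 5.1. Disclosure of total demand

*Proof of Theorem 1.* Let the zero valuation bid $0$ at every history, which is optimal for it. Call a history of player $i$ *plausible* if it has positive probability, given her own bids, when her opponents use the signaling strategies.

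At a plausible history, her belief is given by Bayes' rule. At any other history, she believes that all her opponents have the zero valuation, with any past bids compatible with the totals.

Under the latter belief, the auction ends in the current round whatever she does. Bidding the minimum of her previous bid and $\delta_i(p)$ is therefore optimal. If the auction continues, this is again an event of probability zero, so keeping the same belief respects Bayes' rule.

A player who has followed the signaling strategy is at a plausible history exactly when she is on script. Such a history has positive probability in equilibrium, so her strategy is optimal from there by Proposition 5.

It remains to consider plausible histories reached after her own deviation. There we let her play an optimal continuation, which exists by finite-horizon dynamic programming, as in [14]. No opponent's belief puts weight on a non-zero valuation that has deviated, so this change affects nobody else's incentives.

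We have obtained a perfect Bayesian equilibrium in prudent strategies, with loss at most $\varepsilon$.

If the $V_i$ are finite, pure strategy profiles induce only finitely many maps from valuations to allocations, whatever $\Delta P$ is. Taking $\varepsilon$ below the smallest positive loss of such a map gives loss zero. ∎

### 5.2. Disclosure of individual demands

When deviators can be identified, beliefs can be kept within the support of the prior and made consistent in the sense of Kreps and Wilson [10]. For two players, disclosing individual demands is the same as disclosing their total.

**Theorem 6.** *Suppose individual bids are disclosed after each round and the sets $V_i$ are finite. Suppose Assumptions 1–3 hold with $g$ replaced by*
$$\bar g=\max\Big\{g,\ \max_j\frac{(m-\ell_j)w}{\ell_j}\Big\}.$$
*Let each player independently be absent, that is, have the zero valuation, with probability $\eta$. For every sufficiently small $\Delta P$, and then every sufficiently small $\eta>0$, there is a sequential equilibrium that is efficient whenever no player is absent.*

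*Proof.* Construct the scripts as in Section 4, with $\bar g$ in place of $g$ and with loss zero. Absent players always bid $0$.

*Strategies.* The *nominal* strategy of a present player is the signaling strategy as long as the play follows a script. Suppose this first fails in round $t$. Let $D$ be the set of players whose bid in that round is incompatible with every script extending the earlier play. Since at most one player has a choice in any round of a script, $D$ is non-empty.

Let $k_j$ be the bids in round $t$. By a fixed rule, choose integers $y_j\in[\ell_j,k_j]$ for $j\notin D$ such that
$$\sum_{j\notin D}y_j=\min\Big\{m,\ \sum_{j\notin D}k_j\Big\}.$$
From round $t+1$ on, player $j\notin D$ nominally bids $\min\{y_j,\delta_j(p)\}$. A present player who has left her nominal strategy plays an optimal continuation for the beliefs below.

*Beliefs.* If a player's bids are the nominal bids of some valuations in $V_j$, the belief about her is the prior conditioned on those valuations. Otherwise she is believed absent. Every player thus expects her opponents to bid nominally or to bid $0$, so the optimal continuations are well defined.

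These beliefs are consistent. Let $K$ be the maximal number of rounds. Let absent players tremble with probability $\xi$ in each round, and present players with probability $\xi^{K+1}$. The posteriors are products over players, and they converge to the stated beliefs as $\xi\to0$.

*Optimality after a departure.* Consider a player $j\notin D$ who has bid nominally. After round $t+1$, she expects the auction to end at once whatever she bids, so her nominal bid is optimal. The same holds in round $t+1$ if $\sum_{l\notin D}k_l\le m$.

Otherwise $\sum_{l\notin D}y_l=m$. Put $\varphi(k)=v_j(k)-kp^-$. By (3), bidding $y_j$ in round $t+1$ earns at least $\varphi(\ell_j)+\ell_j\bar g$, and it is the best way to obtain at most $y_j$ items. Obtaining more requires a price of at least $p^-$. This earns at most $\varphi(\ell_j)+(m-\ell_j)w$, which is no better.

*Optimality on script.* Condition on nobody being absent. The proof of Proposition 5 applies with $D=\{i\}$. Indeed, each opponent still bids at least $\min\{\ell_j,\delta_j(p)\}$, we have $y_j=x_j(\theta)$ in Case 2, and the lower bound $m-s_i$ of (5) persists in Case 3. This gives optimality after round $0$, since all players are then known to be present.

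In round $0$, conditionally on no absence, any bid other than $\kappa_i$ loses at least a positive constant, by the strict inequality in (4). An absence has probability at most $n\eta$ and allows a gain of at most $mZ$. Hence $\kappa_i$ is optimal for small $\eta$. ∎

## 6. Probabilistic models

### 6.1. Uniform case

In the uniform model of [14], the slopes of each player are $m$ independent uniform variables on $[0,Z]$, sorted in decreasing order. For large $m$, the competitive price is close to $p^*=(1-1/n)Z$. Once exponentially rare valuations are removed, every opening price below $p^*$ is low enough.

**Proposition 7.** *Fix $n\ge2$ and $p_{\rm init}<p^*$. There is $c>0$ such that, for all large $m$, some set $V$ of valuations has probability at least $1-e^{-cm}$, and the priors conditioned on $V$ satisfy Assumptions 1–3.*

*Proof.* Normalize $Z=1$ and fix a small $\alpha>0$. Take
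$$\ell_i=\ell=\lfloor(1-\alpha^2)m/n\rfloor,\qquad\kappa_i=\kappa=\lceil(1+\alpha)m/n\rceil,\qquad p^\pm=p^*\pm2\alpha/n .$$
For small $\alpha$ and large $m$, we have $\ell+d+1\le\kappa\le m$ and $p^->p_{\rm init}$.

Let $p^\circ=p^*+\alpha^2/(2n)$, and let $V$ consist of the valuations whose SB demand satisfies
$$\delta(p^+)\le\ell,\qquad\delta(p^-)\ge\kappa,\qquad\ell\le\delta(p^\circ)\le m/n .$$
Since $\delta(p)$ is binomial with parameters $m$ and $1-p$, Hoeffding's inequality gives the probability bound.

The first two conditions give Assumption 2. By the third, at most $m$ slopes exceed $p^\circ$ in total, and each player owns at least $\ell$ of them. This gives Assumption 1.

For large $m$, we have $d/\ell=O(\alpha^2)$, $R=1+O(\alpha^2)$ and $s_i/\ell=1-\alpha+O(\alpha^2)$. Moreover, $\Gamma\to p^*-p_{\rm init}>0$ as $\alpha\to0$. Hence, for small $\alpha$,
$$R^2\big(g+(2R-1)w\big)=(1-\alpha)\Gamma+w+O(\alpha^2)<\Gamma+w,$$
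which is Assumption 3. ∎

Theorem 1 therefore applies to the conditioned model. For the unconditioned model we obtain only an approximate equilibrium. Let the valuations outside $V$ play SB. Then no deviation gains more than $nmZe^{-cm}$ ex ante, and the loss is at most $\varepsilon+nmZe^{-cm}$.

### 6.2. One contested item

The next model shows that neither the condition on the opening price nor the disclosure of demand can be dropped.

Let $n=2$, $\ell_1=\ell\ge10$, $\ell_2=4\ell$ and $m=5\ell+1$, with $p_{\rm init}<p^-<p^+=Z$. The first $\ell_i$ slopes of player $i$ equal $p^+$. The next one, $\zeta_i$, is uniform on $[p^-,p^+]$. The remaining slopes equal $p^-$.

**Proposition 8.** *In this model, the following statements hold as $\Delta P\to0$.*

1. *If $\Gamma\ge8w/\ell$ and total demand is disclosed, there are prudent perfect Bayesian equilibria whose loss tends to zero.*
2. *If $\Gamma\le w/(10\ell)$, the loss of prudent Bayes–Nash equilibria is bounded away from zero, whatever is disclosed about past bids.*
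3. *If the players learn only whether the auction continues, the loss of all Bayes–Nash equilibria is bounded away from zero, for every $\Gamma>0$.*

Parts 2 and 3 include mixed equilibria. Part 3 is a version, for this model, of the inefficiency theorem of [2]. The proof is in the Appendix.

## 7. Conclusion

Under Assumptions 1–3, a common unit price is compatible with private information and efficiency in the limit of small increments. The players still reduce their demands, but the price at which they stop makes each of them bear, in expectation, the cost that her announcement imposes on the others. Proposition 8 shows that disclosing demand can be necessary for this.

The result is an existence theorem. The equilibrium depends on the priors, requires coordination, and may need a very small increment. It is also tacitly collusive, since the items sell below $p^-$. We do not know the right dependence of the threshold on $n$, nor whether Theorem 6 extends to three or more players when only total demand is disclosed. Correlated valuations and several categories of items also remain open.

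## 8. Appendix

### Proof of Proposition 8

*Part 1.* Take $\kappa_i=m$. Then $d=s_i=1$ and $g=\max\{w,\Gamma\}/\ell$. Since $R=(1+\frac1\ell)(1+\frac1{4\ell})$ and $\ell\ge10$, we have $R^2\le1.3$ and $R^2(2R-1)\le1+6/\ell$. Assumption 3 thus follows from
$$\Gamma>\frac{6w+1.3\max\{w,\Gamma\}}{\ell},$$
which holds when $\Gamma\ge8w/\ell$. Theorem 1 applies.

*A payment identity.* For parts 2 and 3, subtract $p^-$ from all slopes and prices, and divide by $w$. Now $\zeta_i$ is uniform on $[0,1]$, and the opening price is $-\Gamma$.

Suppose that a sequence of equilibria, with $\Delta P\to0$, has loss tending to zero. Write $P$ for the last price and $x$ for the allocation. Both are uniformly bounded, and we pass to subsequences freely.

The efficient allocation is almost surely unique, so it occurs with probability tending to one. It gives $\ell_i+1$ items to the player $i$ with the larger $\zeta_i$, and $\ell_j$ items to the other player $j$.

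The best-response utility $u_i(z)$ of a player with $\zeta_i=z$ is a maximum of affine functions of $z$. Its derivative is almost everywhere $\mathbb P(x_i>\ell_i\mid\zeta_i=z)$. Hence $u_i(z)-u_i(0)\to z^2/2$. Also, $\mathbb E[v_i(x_i)\mid\zeta_i=z]\to\ell_i+z^2$ in $L^1$. It follows that, for some constants $c_i$,
$$\mathbb E[Px_i\mid\zeta_i=z]\longrightarrow c_i+z^2/2\qquad\text{in }L^1[0,1]. \tag{6}$$

*Part 2.* Since $P\ge-\Gamma$, (6) gives $c_1+z^2/2\ge-\Gamma(\ell_1+z)$ for almost every $z$. Thus $c_1\ge-\Gamma\ell_1$. Prudence forces $P\le\min\{\zeta_1,\zeta_2\}+\Delta P$, so $c_2+z^2/2\le mz$ and $c_2\le0$.

Let $Q=P+\Gamma\ge0$ and $\bar Q=\lim\mathbb EQ$. By (6),
$$\mathbb E[Qx_i]\to c_i+\tfrac16+\Gamma\big(\ell_i+\tfrac12\big).$$
With probability tending to one, $x_1\le\ell_1+1$ and $x_2\ge\ell_2$. Therefore
$$(\ell_1+1)\bar Q\ge\frac16+\frac\Gamma2,\qquad\ell_2\bar Q\le\frac16+\frac\Gamma2+\Gamma\ell_2 .$$
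Eliminating $\bar Q$ gives
$$\Gamma\ge\frac16\Big(\frac1{\ell+1}-\frac1{4\ell}\Big)>\frac1{10\ell},$$
a contradiction.

*Part 3.* Without disclosure, each player chooses a non-increasing sequence of bids that depends only on her valuation and her own randomization. Let $B_i$ be the first price at which this sequence is at most $\ell_i$, or the last possible price if there is none.

Consider the deviation in which player 1 caps all her bids at $\ell_1+1$.

- If the original outcome is efficient and $\zeta_1<\zeta_2$, nothing changes.
- If it is efficient and $\zeta_1>\zeta_2$, then $B_2\le P\le B_1$, and she now obtains the same items at price $B_2$.

The remaining event has vanishing probability. Since the deviation is not profitable,
$$\mathbb E\big[\,|P-B_2|\,;\ \zeta_1>\zeta_2\big]\to0.$$
The same holds with the players exchanged.

Let $\beta_i$ be a weak-$*$ limit in $L^\infty[0,1]$ of $z\mapsto\mathbb E[B_i\mid\zeta_i=z]$. On $\{\zeta_1>\zeta_2\}$ we have $B_2\le B_1$ outside an event of vanishing probability. By independence, the average of $\beta_2$ over any interval is at most the average of $\beta_1$ over any interval to its right. The symmetric statement also holds. At common Lebesgue points, these inequalities give $\beta_1=\beta_2=:\beta$.

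Set $I(z)=\int_0^z\beta$ and $J(z)=I(z)+(1-z)\beta(z)$. In the limit, player $i$ pays $(\ell_i+1)B_j$ when she wins the contested item, and $\ell_iB_i$ when she loses it. So (6) becomes
$$I(z)+\ell_iJ(z)=c_i+z^2/2\qquad\text{for almost every }z,\quad i=1,2 .$$
Since $\ell_1\ne\ell_2$, the function $J$ is almost everywhere constant. Then $I(z)=z^2/2$, so $\beta(z)=z$ and $J(z)=z-z^2/2$. This is not constant, a contradiction. ∎
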